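\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the conditional limit theorem for random walks under
extreme deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the conditional Gibbs theorem of
Broniatowski and Cao. The summands $X_1,\dots,X_n$ are i.i.d., with a bounded
density $c\exp(-g+q)$ on $\mathbb{R}_+$, where $g$ is ultimately convex,
$g(x)/x\to\infty$ and $q(x)\to0$. It is shown that, given that their mean
equals $a_n$ or that it exceeds $a_n$, where $a_n\to\infty$, the variation
distance between the law of $X_1$ and the tilted law with mean $a_n$ tends to
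$0$. The proof uses elementary properties of entropy and of log-concave
functions, and no local limit theorem. The regular variation hypotheses and
the growth condition on $a_n$ of the original theorem are not needed.
\end{abstract}

\section{Introduction}

Let $X_1^n:=(X_1,\dots,X_n)$ be a sample of i.i.d. nonnegative random
variables with a light tailed density $p$, and let $S_1^n:=X_1+\dots+X_n$. We
are concerned with the law of $X_1$ under an extreme deviation of the sum,
that is, given $(S_1^n=na_n)$ or $(S_1^n>na_n)$ with $a_n\to\infty$. Set
\[
\Phi(t):=Ee^{tX_1},\qquad m(t):=\frac{d}{dt}\log\Phi(t),\qquad
\pi_t(x):=\frac{e^{tx}p(x)}{\Phi(t)}.
\]
The tilted density $\pi_t$ has mean $m(t)$, and it is written $\pi^a$ when
$m(t)=a$.

For a fixed level $a>EX_1$, the Gibbs conditional principle identifies $\pi^a$
as the limit of the conditional density of $X_1$. We refer to Csisz\'ar
\cite{Cs84} for the exceedance condition and to Diaconis and Freedman
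\cite{DF} for the point condition. The main theorem of Broniatowski and Cao
\cite[Theorem 5.4]{BC} carries this over to extreme deviations: the density
$p_{a_n}$ of $X_1$ given $(S_1^n=na_n)$ satisfies
\begin{equation}
\lim_{n\to\infty}\int|p_{a_n}(x)-\pi^{a_n}(x)|\,dx=0. \label{goal}
\end{equation}
They assume that $p=c\exp(-g+q)$ is bounded, that $g'$ varies regularly or
rapidly in a smooth way, that $q$ tends to $0$ at a prescribed rate, and that
$a_n$ does not grow too fast. Their proof evaluates three moments of $\pi_t$
by Laplace's method, and then establishes an Edgeworth expansion for a
triangular array. The later papers \cite{BC2,BBC} follow the same route. The
bounds of \cite{DF}, which are uniform in the level under uniform smoothness
and moment conditions on the tilted family, also rest on Edgeworth expansions.

We obtain (\ref{goal}) from the inequality
\begin{equation}
K(p_a,\pi^a)\le\frac1{n-1}\log\frac{\sup\pi_t}{\pi_t^{*n}(na)},
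\label{idea}
\end{equation}
in which $K$ is the Kullback--Leibler divergence and $t$ is arbitrary. Because
of the factor $1/(n-1)$, the convolution has only to be bounded from below,
and a loss of $e^{o(n)}$ is harmless. So $\pi_t$ may be replaced by a
log-concave minorant, for which Jensen's inequality gives the bound. Since $t$
is free, we choose it so that this minorant has mean exactly $a$. No moment
has to be evaluated. The argument applies to every sequence $a_n\to\infty$ and
to every bounded $p$ for which $g$ is ultimately convex and superlinear and
$q\to0$. It bypasses the pointwise expansions with error $o(1/\sqrt n)$ stated
in \cite{BC}, and we do not reprove those.

The tools are classical. Inequality (\ref{idea}) is the entropy argument of
Csisz\'ar \cite{Cs75,Cs84}, applied to $n-1$ coordinates so as to allow a point
condition; Cattiaux and Gozlan \cite{CG} treat thin conditions with the same
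argument by enlarging them. The bound on convolutions is a variant of an
inequality of Fradelizi \cite{Fr}. It combines the entropy proof of that
inequality (see \cite{BoM} and \cite[Corollaries 4.5 and 4.6]{FMW}) with an
argument of Cover and Zhang \cite{CZ}. For exactly log-concave summands, Barthe
and Milman \cite[Section 6]{BaM} already used bounds at the barycenter to study
marginals under a point condition. Cator and Ferrari \cite{CF} use
log-concavity in another way, through stochastic ordering, to obtain weak
convergence for integer valued summands and a fixed tilt.

Section 2 contains the hypotheses and the three standard facts that we quote.
Section 3 proves (\ref{idea}), Section 4 bounds its right hand side, and
Section 5 deduces the theorem. Section 6 adds the case of exceedances, with one
lemma deferred to the Appendix.

\section{Notation and hypotheses}

Throughout the paper the density $p$ is bounded, vanishes on $(-\infty,0)$, and
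has the form
\begin{equation}
p(x)=c\exp\big(-g(x)+q(x)\big),\qquad x\in\mathbb{R}_+, \label{dens}
\end{equation}
where
\begin{equation}
g\text{ is convex for large }x,\qquad
\lim_{x\to\infty}\frac{g(x)}{x}=\infty,\qquad\lim_{x\to\infty}q(x)=0.
\label{hyp}
\end{equation}

\begin{rem}\label{covers}
Every density considered in \cite{BC} is of this kind. Boundedness,
(\ref{dens}) and $g(x)/x\to\infty$ are assumed there, and $h:=g'$ belongs to
one of two classes. In the class $R_\beta$, $\beta>0$, one has
$h(x)=x^\beta\exp\int_1^x\epsilon(u)u^{-1}du$ with $\epsilon(u)\to0$, so that
$h'(x)=(\beta+\epsilon(x))h(x)/x>0$ for large $x$. In the class $R_\infty$, $h$
increases by definition. In both cases $g$ is ultimately convex and
$h(x)\to\infty$. The hypothesis of \cite{BC} on $q$ then gives
$|q(x)|\le(xh(x))^{-1/2}\to0$.
\end{rem}

\begin{ex}
Conditions (\ref{hyp}) hold for the Weibull densities with shape parameter
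larger than $1$ and for $c\exp(-e^{x-1})$. They also hold for
$g(x)=x\log(1+x)$ and for piecewise linear superlinear convex $g$, with any $q$
tending to $0$.
\end{ex}

By (\ref{hyp}), $\Phi$ is finite on $\mathbb{R}$, so $m$ is continuous and
strictly increasing. Since the support of $p$ is unbounded,
$t^{-1}\log\Phi(t)\to\infty$, hence $m(t)\to\infty$ as $t\to\infty$. Thus
$\pi^a$ is defined for all $a>EX_1$.

We fix an integer $k\ge1$, take $n>k$, and put
\[
j:=\lfloor(n-1)/k\rfloor .
\]
For (\ref{goal}) the reader may take $k=1$ and $j=n-1$. For a density $v$ we
write $\|v\|$ for its supremum, $v^{\otimes k}$ for the product density on
$\mathbb{R}^k$, and $v^{*n}$ for the $n$-fold convolution, defined at every
point by the convolution integral. For densities $u,v$ on the same space,
$K(u,v):=\int u\log(u/v)$. We use the following facts; see \cite{CT} for the
first two and \cite{Pr} for the third.

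\begin{enumerate}
\item[(F1)] $K(u,v)\ge0$, and $\int|u-v|\le\sqrt{2K(u,v)}$ (Pinsker's
inequality).
\item[(F2)] If $u$ is a density on $(\mathbb{R}^k)^j$ with marginals
$u^1,\dots,u^j$, and $w$ is a density on $\mathbb{R}^k$, then
$\sum_iK(u^i,w)\le K(u,w^{\otimes j})$.
\item[(F3)] A convolution of log-concave densities on $\mathbb{R}$ is
log-concave.
\end{enumerate}

\section{Conditional density}

Suppose that $p^{*n}(na)>0$. Given $(S_1^n=na)$, the vector $X_1^{n-1}$ has
density
\begin{equation}
\frac{p(x_1)\cdots p(x_n)}{p^{*n}(na)}
=\frac{\pi_t(x_1)\cdots\pi_t(x_n)}{\pi_t^{*n}(na)},
\qquad x_n:=na-x_1-\dots-x_{n-1}. \label{cond}
\end{equation}
The equality holds for every $t$, because tilting multiplies numerator and
denominator by $e^{tna}/\Phi(t)^n$. Under this conditional law
$X_1,\dots,X_n$ are exchangeable, nonnegative and have sum $na$, so each has
mean $a$. Let $p_a$ be the conditional density of $X_1^k$.

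\begin{lem}\label{blocks}
Let $u$ be a density on $\mathbb{R}^{n-1}$ which is invariant under
permutations of the coordinates, and let $u_i$ be its marginal on
$\mathbb{R}^i$. If $u\le Bv^{\otimes(n-1)}$ for a constant $B$ and a density
$v$ on $\mathbb{R}$, then $K(u_k,v^{\otimes k})\le j^{-1}\log B$.
\end{lem}

\begin{proof}
Integration gives $u_{jk}\le Bv^{\otimes jk}$. By (F2),
$jK(u_k,v^{\otimes k})\le K(u_{jk},v^{\otimes jk})\le\log B$.
\end{proof}

\begin{prop}\label{entropy}
If $a>EX_1$, $t\in\mathbb{R}$ and $\pi_t^{*n}(na)>0$, then
\[
K\big(p_a,(\pi^a)^{\otimes k}\big)+kK(\pi^a,\pi_t)
=K\big(p_a,\pi_t^{\otimes k}\big)
\le\frac1j\log\frac{\|\pi_t\|}{\pi_t^{*n}(na)}.
\]
\end{prop}

\begin{proof}
For the inequality, bound $\pi_t(x_n)$ by $\|\pi_t\|$ in (\ref{cond}) and apply
Lemma \ref{blocks}. For the equality, note that $\log(\pi^a/\pi_t)$ is affine
on $\{p>0\}$. Each one-dimensional marginal of $p_a$ has the same mean as
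$\pi^a$, so the integral of this function against it is $K(\pi^a,\pi_t)$.
\end{proof}

\section{Lower bound for convolutions under extreme tilting}

We begin with the log-concave case.

\begin{lem}\label{jensen}
If $\nu$ is a bounded log-concave density with mean $a$, then
\[
\nu^{*n}(na)\ge\frac{\|\nu\|}{4n}.
\]
\end{lem}

\begin{proof}
Let $Z_1,\dots,Z_n$ be i.i.d. with density $\nu$. For every $x$,
\[
2=\int\nu\Big(\frac{x+z}2\Big)dz\ge\int\sqrt{\nu(x)\nu(z)}\,dz
=E\sqrt{\nu(x)/\nu(Z_1)}.
\]
Taking the supremum over $x$, then logarithms, we get
$E\log\nu(Z_1)\ge\log(\|\nu\|/4)$ by Jensen's inequality.

The average $\bar Z$ of the $Z_i$ has mean $a$ and density
$f(x):=n\nu^{*n}(nx)$, which is bounded and, by (F3), log-concave. Hence
\[
\log f(a)\ge E\log f(\bar Z)\ge E\log\nu(\bar Z)\ge E\log\nu(Z_1)
\ge\log(\|\nu\|/4).
\]
The first inequality is Jensen's, the second is $K(f,\nu)\ge0$, and the third
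is the concavity of $\log\nu$. The integrands are bounded above, and reading
the chain from the right shows that the expectations are finite.
\end{proof}

The next lemma reduces the general case to this one.

\begin{lem}\label{minorant}
For every $\varepsilon>0$ there are constants $C$ and $a_0$ with the following
property. For each $a\ge a_0$ there exist $t>0$ and a bounded log-concave
density $\nu$ with mean $a$ such that
\begin{equation}
\pi_t\ge e^{-3\varepsilon}\nu\qquad\text{and}\qquad\|\pi_t\|\le C\|\nu\|.
\label{compare}
\end{equation}
\end{lem}

\begin{proof}
By (\ref{hyp}) there is $x_0>0$ such that, on $[x_0,\infty)$, $g$ is convex and
nondecreasing and $|q|\le\varepsilon$. For $t>0$ define
\[
r(x):=ce^{-g(x)-\varepsilon}\mathbf{1}_{\{x\ge x_0\}},\qquad
L(t):=\int e^{tx}r(x)\,dx,\qquad\nu_t(x):=\frac{e^{tx}r(x)}{L(t)}.
\]
The density $\nu_t$ is bounded and log-concave. We have $r\le p$ everywhere
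and $p\le e^{2\varepsilon}r$ on $[x_0,\infty)$. Also $e^{-tx_0}L(t)\to\infty$
by monotone convergence. So there is $t_0>0$ such that
\[
L(t)\le\Phi(t)\le e^{tx_0}+e^{2\varepsilon}L(t)\le e^{3\varepsilon}L(t)
\qquad\text{for }t\ge t_0.
\]
For these $t$ it follows that $\pi_t\ge e^{-3\varepsilon}\nu_t$ everywhere,
that $\pi_t\le e^{2\varepsilon}\nu_t$ on $[x_0,\infty)$, and that
\[
\pi_t(x)\le\frac{\|p\|e^{tx_0}}{L(t)}=\frac{\|p\|}{r(x_0)}\,\nu_t(x_0)
\qquad\text{for }x<x_0.
\]
Thus $\nu=\nu_t$ satisfies (\ref{compare}) with
$C:=\max(e^{2\varepsilon},\|p\|/r(x_0))$. The mean of $\nu_t$ is continuous in
$t$ and tends to infinity, for the same reason as $m(t)$. As $t$ ranges over
$[t_0,\infty)$ it therefore takes every value $a\ge a_0$, where $a_0$ is the
mean of $\nu_{t_0}$.
\end{proof}

\section{Gibbs principle in variation norm under extreme events}

\begin{thm}\label{main}
Let $p$ be a bounded density satisfying (\ref{dens}) and (\ref{hyp}), let $k$
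be fixed, and let $a_n$ be any sequence tending to infinity. Then, as
$n\to\infty$,
\[
K\big(p_{a_n},(\pi^{a_n})^{\otimes k}\big)\to0
\qquad\text{and}\qquad
\int_{\mathbb{R}^k}\big|p_{a_n}-(\pi^{a_n})^{\otimes k}\big|\to0.
\]
\end{thm}

\begin{proof}
Fix $\varepsilon>0$. For large $n$, apply Lemma \ref{minorant} with $a=a_n$. By
(\ref{compare}) and Lemma \ref{jensen},
\[
\pi_t^{*n}(na)\ge e^{-3\varepsilon n}\nu^{*n}(na)
\ge\frac{e^{-3\varepsilon n}\|\pi_t\|}{4Cn}>0.
\]
In particular $p_a$ is well defined, and Proposition \ref{entropy} gives
\begin{equation}
K\big(p_a,(\pi^a)^{\otimes k}\big)+kK(\pi^a,\pi_t)
\le\frac{3\varepsilon n+\log(4Cn)}{j}. \label{bound}
\end{equation}
Both terms on the left are nonnegative, the right hand side tends to
$3k\varepsilon$, and $\varepsilon$ is arbitrary. This proves the first limit,
and (F1) gives the second.
\end{proof}

By Remark \ref{covers}, the case $k=1$ contains Theorem 5.4 of \cite{BC}.

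\begin{rem}
For faster growing $a_n$, the authors of \cite{BBC} modify the tilted density
by a Gaussian factor, and they describe a loss of conditional independence in
the approximation of $p_{a_n}$ at a fixed point of $\mathbb{R}^k$. Theorem
\ref{main} shows that, for fixed $k$, neither effect is visible in variation
norm. A fixed point lies far in the lower tail of the conditional law.
\end{rem}

\section{Extreme deviation under exceedance}

Let $p_{A_n}$ be the density of $X_1^k$ given $A_n:=(S_1^n>na_n)$. The same
proof applies, once the bound of Lemma \ref{jensen} is averaged over the
overshoot $S_1^n-na_n$. This is the purpose of the following lemma, proved in
the Appendix.

\begin{lem}\label{overshoot}
In Lemma \ref{minorant} one can require in addition that, for all $n\ge2$,
\[
\int_0^\infty te^{-tu}\nu^{*n}(na+u)\,du\ge\frac{\|\nu\|}{120\,n}.
\]
\end{lem}

\begin{prop}
Under the hypotheses of Theorem \ref{main},
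\[
\lim_{n\to\infty}\int_{\mathbb{R}^k}
\big|p_{A_n}-(\pi^{a_n})^{\otimes k}\big|=0.
\]
\end{prop}

\begin{proof}
Fix $\varepsilon>0$, and for large $n$ take $t$ and $\nu$ from Lemma
\ref{overshoot} with $a=a_n$. With $x_n$ as in (\ref{cond}), the density of
$X_1^{n-1}$ given $A_n$ is
\[
\frac{\int_0^\infty p(x_n+u)\,du}{\int_0^\infty p^{*n}(na+u)\,du}
\prod_{i<n}p(x_i)
=\frac{\int_0^\infty te^{-tu}\pi_t(x_n+u)\,du}
{\int_0^\infty te^{-tu}\pi_t^{*n}(na+u)\,du}\prod_{i<n}\pi_t(x_i).
\]
In the last fraction the numerator is at most $\|\pi_t\|\le C\|\nu\|$, and the
denominator is at least $e^{-3\varepsilon n}\|\nu\|/(120n)$. Lemma \ref{blocks}
yields
\[
K\big(p_{A_n},\pi_t^{\otimes k}\big)\le\delta_n
:=\frac{3\varepsilon n+\log(120Cn)}{j}.
\]
By (\ref{bound}), also
$K((\pi^a)^{\otimes k},\pi_t^{\otimes k})=kK(\pi^a,\pi_t)\le\delta_n$. Using
(F1) twice, we get $\int|p_{A_n}-(\pi^{a_n})^{\otimes k}|\le2\sqrt{2\delta_n}$.
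Since $\delta_n\to3k\varepsilon$ and $\varepsilon$ is arbitrary, the result
follows.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{overshoot}]
Keep the notation of the proof of Lemma \ref{minorant}, with $\nu=\nu_t$. Put
$M:=\|\nu\|$ and $G(u):=\nu^{*n}(na+u)$. Then $G$ is a log-concave density with
mean $0$, $G\le M$, and $G(0)\ge M/(4n)$ by Lemma \ref{jensen}.

\textbf{Step 1:} We may assume that $M\le2t$. Since $g$ is nondecreasing on
$[x_0,\infty)$, we have $\nu_t(y)\ge\nu_t(x)e^{-t(x-y)}$ for $x_0\le y\le x$.
Integrating over $y$,
\[
t\ge\nu_t(x)\big(1-e^{-t(x-x_0)}\big)\ge\nu_t(x)-\nu_t(x_0).
\]
As $\nu_t(x_0)=r(x_0)e^{tx_0}/L(t)\to0$, it suffices to enlarge $t_0$, and
$a_0$ with it.

\textbf{Step 2:} We show that $G(u)\ge G(0)/e$ for $0\le u\le1/(5M)$. Suppose
that $u>0$ and $G(u)<G(0)/e$. Log-concavity gives $G(x)\le G(0)e^{-x/u}$ for
$x\ge u$, so $G(x)\le Me^{1-x/u}$ for all $x\ge0$. If $Y$ has density $G$, then
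$EY=0$ and $P(|Y|>y)\ge1-2My$. Hence
\[
eMu^2\ge\int_0^\infty xG(x)\,dx=\frac12E|Y|
\ge\frac12\int_0^{1/(2M)}(1-2My)\,dy=\frac1{8M}.
\]
Since $8e<25$, this forces $u>1/(5M)$.

\textbf{Step 3:} Restricting the integral to $[0,1/(5M)]$, we obtain
\[
\int_0^\infty te^{-tu}G(u)\,du\ge\big(1-e^{-t/(5M)}\big)\frac{M}{4en}
\ge\big(1-e^{-1/10}\big)\frac{M}{4en}\ge\frac{M}{120\,n}.\qedhere
\]
\end{proof}

\end{document}
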